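# Global Yield Optimization Below the Cost of Yield Estimation via Paired Pass/Fail Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a failure probability of order $q$ to relative accuracy $\varepsilon$ takes order $1/(q\varepsilon^2)$ Monte Carlo simulations. We prove that finding a globally optimal design to the same accuracy is asymptotically cheaper. The setting is the convex model of design centering: process variation is Gaussian, and the passing pairs of design and process variables form a convex set. With $n$ design variables and a starting region of yield at least $3/4$, a polynomial-time algorithm needs $\tilde O(n^3/(q\varepsilon^{3/2}))$ pass/fail simulations. The bound concerns the true yield, assumes no smoothness or curvature, and does not depend on the number of process variables or specifications. Its exponents in $q$ and $\varepsilon$ are optimal among Monte Carlo algorithms, even those that observe every specification margin. The minimax number of distinct process samples is $\tilde\Theta(n/(q\varepsilon^{3/2}))$. If samples are not shared between designs, order $1/(q\varepsilon^2)$ simulations are necessary. The gain comes from a dimension-free inequality showing that near-optimal designs fail on nearly the same process samples.

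## I. Introduction

The yield of a circuit is the probability that it meets all specifications under process variation. A single accurate yield estimate is already expensive, and an optimizer must compare many designs. It is natural to expect optimization to cost at least as much as one such estimate.

Tan et al. [1] recently asked whether a black-box optimizer can avoid accurate yield estimates altogether. Their method, ZO-MC-SGD, combines two devices. It replaces pass/fail outcomes by a smooth loss of the specification margins, and it evaluates perturbed designs under shared process samples. Their analysis gives stationarity of the surrogate loss, which is linked to yield by an empirical rank test. Process variation also enters their bound through a gradient variance, which can grow with the process dimension.

This leaves the underlying question open. How many simulations does it take to maximize the yield itself, and which of the two devices reduces that number?

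We determine the dependence on accuracy and failure probability in the convex Gaussian model, up to logarithmic factors. Shared samples lower the accuracy exponent from $2$ to $3/2$. Margins give no further worst-case improvement in this exponent.

Our contributions are as follows:

- **Variance bound.** Two near-optimal designs disagree on only an $O(q\sqrt\varepsilon)$ fraction of process samples, however far apart the designs are (Proposition 1).
- **Algorithm.** A Gaussian search driven by paired pass/fail outcomes finds a globally near-optimal design with $\tilde O(n^3/(q\varepsilon^{3/2}))$ simulations, in every process dimension (Theorem 1).
- **Optimality.** Up to logarithms, $n/(q\varepsilon^{3/2})$ process samples are sufficient and necessary. Estimation, and optimization without shared samples, both require order $1/(q\varepsilon^2)$ (Theorems 2 and 3).

## II. Background and Related Work

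### A. The Convex Gaussian Model

Let $x\in\mathcal X\subset\mathbb R^n$ be the design and $\xi\sim\gamma=\mathcal N(0,I_{d_\xi})$ the process vector. The *pass region* $\mathcal A$ consists of the pairs $(x,\xi)$ with $x\in\mathcal X$ that meet all specifications. Write

$$K_x=\{\xi:(x,\xi)\in\mathcal A\},\qquad \chi(x,\xi)=\mathbf 1[\xi\notin K_x],\qquad F(x)=1-\gamma(K_x).$$

Thus $F$ is the failure probability and $Y=1-F$ is the yield. Designs outside $\mathcal X$ fail without being simulated.

Convex acceptability regions are the basis of classical design centering [2] and of Prékopa's theory of probabilistic programming [3]. The pass region is convex when $\mathcal X$ is convex and each specification shortfall is jointly convex in $(x,\xi)$. This covers posynomial sizing models [4] with lognormal variation, in logarithmic coordinates.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Ehrhard's inequality [5] states that for convex sets $K,L$ of positive measure and $0<t<1$,

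$$\Phi^{-1}\big(\gamma((1-t)K+tL)\big)\ge(1-t)\Phi^{-1}(\gamma(K))+t\,\Phi^{-1}(\gamma(L)).\tag{1}$$

For convex $\mathcal A$ we have $(1-t)K_x+tK_y\subset K_{(1-t)x+ty}$. Hence $F$ has convex sublevel sets. Since $\Phi$ is convex on the negative axis, $F$ is also convex on $\{F\le1/2\}$.

### B. Surrogate Losses and Sample Averages

A fixed margin loss need not maximize yield, even in this model. Take the shortfalls $x-1+h\xi_1$ and $-x-1+2h\xi_2$ with identical softplus penalties. As $h\to0$, the surrogate minimizer tends to $0$, so its failure probability is at least $\Phi(-(1+o(1))/(2h))$. The design $x=1/3$ has failure probability at most $2\Phi(-2/(3h))$, and the ratio diverges.

Sample-average methods [6] work with the probability directly, and their general bounds are inverse-quadratic in the probability tolerance. Stochastic approximation has also been analyzed for probabilities with a special explicit representation [7]. Faster cube-root rates are known for empirical maximization near a nondegenerate optimum [8] and under assumed margin conditions [9]. Here the required variance condition is a consequence of the model, with absolute constants.

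### C. Zeroth-Order Optimization

Common random numbers accelerate finite-difference methods [10], [11], and they have been used for quantile objectives [12]. The accelerated rates rely on smoothness and curvature bounds for the objective. With enough smoothness they can improve on the exponent $3/2$. Theorem 3 shows that they cannot do so uniformly over convex pass regions.

For general convex functions with noisy values, polynomial-time methods have accuracy exponent $2$ [13], [14]. The closest algorithm to ours is that of Lattimore and György [14], which adapts a Gaussian search distribution for unconstrained Lipschitz convex functions. We borrow their strategy of tracking the optimum in whitened coordinates. Their theorem does not apply here, because $F$ can be discontinuous and is not globally convex.

Gaussian adaptation in design centering goes back to Kjellström and Taxén [15]. The exponential covariance update below is that of natural evolution strategies [16].

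## III. Method

The method takes a starting design $x_0$, radii $r\le R$, a bound $q$ on the optimal failure probability, and an accuracy $\varepsilon\in(0,1]$. Assumption 1 below specifies these inputs. Rescale so that $x_0=0$ and $R=1$, and put $\delta=\varepsilon q$. The parameters are

$$\Lambda=C_0\log\frac{2nR}{r\delta},\quad \eta=\frac{c_1\sqrt\varepsilon}{n\Lambda},\quad \kappa=C_1n\Lambda^2,\quad\beta=\frac\eta\kappa,\quad T=\Big\lceil\frac{\kappa n\Lambda}{c_1\eta\delta}\Big\rceil,\tag{2}$$

where $c_1,C_1,C_0$ are absolute constants.

### A. Keeping the Search in the High-Yield Region

Every simulated design receives a small dither $\sigma\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ and $\sigma=(\delta/100)^2r/\sqrt n$. We treat $\zeta$ as part of the process sample and write

$$\tilde\chi(x,(\xi,\zeta))=\chi(x+\sigma\zeta,\xi),\qquad \tilde F(x)=\mathbb E\,F(x+\sigma\zeta).$$

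The dithered problem still has Gaussian variation and a convex pass region.

The search state is a center $\mu$ and an invertible matrix $S$. Candidate designs are

$$X_s(v)=s(\mu+Sv),\qquad v\sim\mathcal N(0,I_n).$$

The factor $s\in(0,1]$ shrinks the candidates toward the starting design when too many have poor yield. Let $m(s)=\mathbb E\,\tilde F(X_s(v))^{20}$ be the probability that a candidate fails twenty independent simulations, and let $\theta=(2/5)^{20}/24$. We require

$$m(s)\le6\theta,\qquad\text{and}\qquad s=1\ \text{ or }\ m(s)\ge3\theta.\tag{3}$$

A bisection given in the Appendix finds such an $s$ with $O(\Lambda^2)$ simulations. It needs only constant-accuracy estimates.

### B. Paired Zeroth-Order Descent

Each iteration simulates two candidates under the same process samples. The state changes only if their outcomes differ.

**Algorithm 1: Paired pass/fail search**

1. Set $\mu_0=0$ and $S_0=I_n$.
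2. For $t=0,\dots,T-1$:
   - Find $s=s_t$ satisfying (3). Set $k=1$ if $s=1$, and $k=20$ otherwise.
   - Draw independent $v,v'\sim\mathcal N(0,I_n)$ and $k$ dithered process samples $\tilde\xi_1,\dots,\tilde\xi_k$.
   - Compute $D=\prod_j\tilde\chi(X_s(v),\tilde\xi_j)-\prod_j\tilde\chi(X_s(v'),\tilde\xi_j)$.
   - Set $\hat g=Dv$ and $\hat H=D(vv^\top-I)$.
   - Update $S_{t+1}=S_t\exp(-\beta\hat H)$ and $\mu_{t+1}=\mu_t-\eta S_{t+1}\hat g$.
3. For a uniform $t\in\{0,\dots,T-1\}$ and fresh $v,\zeta$, return $\hat x=s_t(\mu_t+S_tv)+\sigma\zeta$.

The matrix exponential is a scalar multiple of a rank-one perturbation of the identity. Each simulation therefore needs $O(n^2)$ arithmetic operations on the design side.

## IV. Theoretical Analysis

The analysis first bounds how often paired simulations disagree. It then converts that bound into a simulation budget and shows that the budget is necessary. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$.

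**Assumption 1.** The pass region $\mathcal A$ is closed and convex. The design set lies in the closed ball $B(x_0,R)$, and $F\le1/4$ on $B(x_0,r)$. The optimal failure probability satisfies $F^\star:=\min F\le q\le1/4$, with $q>0$.

The minimum is attained, since $Y$ is upper semicontinuous by Fatou's lemma and vanishes outside a compact set. A design is *$\varepsilon$-optimal* if $F(x)\le F^\star+\varepsilon q$.

### A. Variance Guarantee and Sample Complexity

Let $\Delta(x,y)=\gamma(K_x\triangle K_y)$ be the probability that two designs give different outcomes under a shared process sample.

**Proposition 1 (Near-optimal designs fail together).** *Let the pass region be closed and convex. If $u=(F(x)+F(y))/2\in(0,1/2)$ and $a=-\Phi^{-1}(u)$, then*

$$\Delta(x,y)^2\le8\,(1+a^{-2})\,u^2\log\frac{u}{F((x+y)/2)}.\tag{4}$$

*If $x^\star$ minimizes $F$ and $F^\star\le0.26$, then every design $x$ satisfies*

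$$\Delta(x,x^\star)\le6\sqrt{F^\star\,(F(x)-F^\star)}+F(x)-F^\star.\tag{5}$$

Among $\varepsilon$-optimal designs, a paired difference thus has variance $O(q\sqrt\varepsilon)$ instead of $O(q)$. Resolving a gap of $\varepsilon q$ then takes order $q\sqrt\varepsilon/(\varepsilon q)^2=1/(q\varepsilon^{3/2})$ samples.

Log-concavity of the process distribution would not suffice. If $\xi$ is uniform on $[0,1]$ and $K_x=[x,x+1-q]$, all $x\in[0,q]$ are optimal, yet $\Delta(0,q)=2q$.

**Theorem 1 (Simulation complexity).** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-optimal design with probability at least $3/4$ using*

$$O\!\left(\frac{n^3\Lambda^6}{q\,\varepsilon^{3/2}}\right)$$

*pass/fail simulations. The implied constant is absolute.*

If only distinct process samples are counted, the dependence on $n$ becomes linear.

**Theorem 2 (Process-sample complexity).** *Under Assumption 1, draw $N\ge Cn\Lambda/(q\varepsilon^{3/2})$ process samples. With probability at least $3/4$, every maximizer of the empirical yield over a grid of spacing $\delta r/\sqrt n$ in $B(x_0,R)$ is $\varepsilon$-optimal.*

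### B. Matching Lower Bounds

A *Monte Carlo algorithm* chooses designs adaptively and simulates each under either a fresh sample from $\gamma$ or a sample used earlier. In the lower bounds, the algorithm also sees the samples and the exact value of every shortfall.

**Theorem 3 (Lower bounds).** *There is an absolute $\varepsilon_0>0$ with the following property. Let $n\ge1$, $0<q\le1/4$ and $0<\varepsilon\le\varepsilon_0$, and let $d_\xi$ be sufficiently large in terms of these. Consider the problems with jointly convex shortfalls that satisfy Assumption 1 with $\mathcal X=[-1,1]^n$, $x_0=0$, $r=1$ and $R=\sqrt n$. To succeed with probability $3/4$ on all of them, a Monte Carlo algorithm needs:*

*(a) at least $cn/(q\varepsilon^{3/2})$ process samples, and hence as many simulations, to find an $\varepsilon$-optimal design;*

*(b) at least $c/(q\varepsilon^2)$ simulations to find such a design if it never reuses a sample;*

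*(c) at least $c/(q\varepsilon^2)$ process samples to estimate $F(x_0)$ within $\varepsilon q$.*

Part (c) is the classical Bernoulli bound, included to show that it persists when margins are observed. By Theorem 1, global optimization is cheaper in the worst case than one yield estimate once $\sqrt\varepsilon\le c/(n^3\Lambda^6)$.

## V. Discussion

The results separate the two devices used in [1]. Sharing process samples is necessary for the exponent $3/2$, and pass/fail outcomes suffice to attain it. Margins may still help greatly on particular circuits and at small budgets. The constants in Algorithm 1 are large, and we make no claim about budgets of a few hundred simulations.

Joint convexity is an assumption that a transistor-level model need not satisfy. Within the model, two questions remain. The dependence on $n$ is settled up to logarithms for process samples, but for simulations it lies between $n$ and $n^3$. Also, Theorem 3 does not cover algorithms that choose the process vector themselves, such as importance sampling.

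## VI. Conclusion

In the convex Gaussian model, the true yield can be maximized globally from pass/fail outcomes, with a simulation count independent of the process dimension. For fixed design dimension, the minimax Monte Carlo cost is $1/(q\varepsilon^{3/2})$ up to logarithms, compared with $1/(q\varepsilon^2)$ for estimation.

## Appendix: Proofs of Section IV

### Proof of Proposition 1

Put $t=\Delta(x,y)/2$. The complements of $K_x\cap K_y$ and $K_x\cup K_y$ have measures $u+t$ and $u-t$. We use the inclusion

$$(K_x\cap K_y)+(K_x\cup K_y)\subset K_x+K_y\subset2K_{(x+y)/2},$$

whose first step is familiar from Dyson's transform in additive number theory. The right side is convex, so the union may be replaced by its convex hull.

If $t=u$, then (1) gives $F((x+y)/2)=0$ and (4) is trivial. Otherwise, with $Q=\Phi^{-1}$, inequality (1) gives

$$Q\big(F((x+y)/2)\big)\le\tfrac12\big[Q(u+t)+Q(u-t)\big].\tag{6}$$

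We have $Q''=Q/\varphi(Q)^2$ and $Q'''=(1+2Q^2)/\varphi(Q)^3$. For $0\le s<u<1/2$ we have $|Q(u+s)|\le|Q(u-s)|$. Hence $s\mapsto Q(u+s)+Q(u-s)$ has nonpositive third derivative. By Taylor's theorem, the right side of (6) is at most $-a-at^2/(2\varphi(a)^2)$.

The function $\log\Phi$ is concave, with slope $\varphi(a)/u$ at $-a$. Together with the Mills bound $u\ge a\varphi(a)/(1+a^2)$, this gives

$$\log\frac u{F((x+y)/2)}\ge\frac{at^2}{2u\varphi(a)}\ge\frac{a^2}{1+a^2}\cdot\frac{t^2}{2u^2},$$

which is (4).

For (5), put $\mathcal E=F(x)-F^\star$. If $\mathcal E\ge F^\star/4$, then

$$\Delta(x,x^\star)\le2F^\star+\mathcal E\le4\sqrt{F^\star\mathcal E}+\mathcal E.$$

Otherwise $u=F^\star+\mathcal E/2\le\frac98F^\star<0.3$, so $a>1/2$. The midpoint has failure probability at least $F^\star$, and (4) gives

$$\Delta(x,x^\star)^2\le40u^2\,\frac{\mathcal E}{2F^\star}\le26F^\star\mathcal E.\qquad\blacksquare$$

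### Proof of Theorem 1

We choose $c_1$ small, then $C_1$ large, then $C_0$ large. The constants $C$ in Steps 4 and 5 do not depend on these choices. The last choice makes $\Lambda$ exceed the logarithm of each of the finitely many fixed polynomials in $n,1/r,1/\delta,\Lambda$ that occur below.

**Step 1: The dithered problem.** Let $\lambda=\delta/100$. By convexity, $F\le F^\star+\lambda/4$ on the ball of radius $\lambda r$ about $(1-\lambda)x^\star$. Markov's inequality gives $\mathbb P(\sigma\|\zeta\|>\lambda r)\le\lambda^2$. Therefore

$$\tilde F^\star:=\min\tilde F\le F^\star+\lambda\le2q,\qquad\tilde F(0)\le0.26 .$$

Also $\tilde F(u)>1/2$ whenever $\|u\|>1$. The smooth function $\tilde F$ thus has a minimizer $\tilde x$ in the unit ball.

Gaussian differentiation gives

$$\nabla\tilde F(x)=-\sigma^{-1}\mathbb E[Y(x+\sigma\zeta)\zeta],\qquad \operatorname{tr}\nabla^2\tilde F(x)=-\sigma^{-2}\mathbb E[Y(x+\sigma\zeta)(\|\zeta\|^2-n)].$$

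These are bounded by $1/\sigma$ and $2n/\sigma^2$. If $Y(x+\sigma\zeta)>0$ and $\|u\|\le1$, then $\|x-u\|\le2+\sigma\|\zeta\|$. Hence $|(x-u)\cdot\nabla\tilde F(x)|\le2\sqrt n/\sigma+n$.

Put $M=1000n/\sigma^2$. By the chain rule, for $k\le20$, all $x$, and $\|u\|\le1$,

$$\|\nabla(\tilde F^k)(x)\|,\quad|\operatorname{tr}\nabla^2(\tilde F^k)(x)|,\quad|(x-u)\cdot\nabla(\tilde F^k)(x)|\ \le\ M/2.\tag{7}$$

**Step 2: Finding $s$.** By Hoeffding's inequality, $O(\Lambda)$ simulations estimate $m(s)$ within $\theta/2$, except with probability $e^{-\Lambda}$. Suppose all estimates have this accuracy.

Accept $s=1$ if its estimate is at most $5.5\theta$. Otherwise $m(1)>5\theta$. Since $m(0)\le0.26^{20}<\theta/200$, bound (7) gives $m(s)<2\theta$ for all

$$s\le s_-:=\frac{\theta}{M(\|\mu\|+\|S\|_F)}.$$

Bisect $\log s$ on $[\log s_-,0]$. Accept a midpoint whose estimate lies in $[3.5\theta,5.5\theta]$. Otherwise make it the lower endpoint if the estimate is too small, and the upper endpoint if it is too large. An accepted value satisfies (3).

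The lower endpoint always has $m<4\theta$ and the upper endpoint has $m>5\theta$. By (7), $m$ is $M$-Lipschitz in $\log s$. The search therefore ends within $1+\log_2(M\log(1/s_-)/\theta)$ rounds.

By Markov's inequality, $\sum_t(\|v_t\|^2+1)\le200nT$ with probability at least $0.99$. For small $c_1$ we have $\beta\le1/(200n\Lambda)$. On this event, $\|S_t\|_{\rm op}\le e^T$ and $\|\mu_t\|\le200nTe^T$, so each search needs at most $\Lambda$ estimates.

We cap each search at $\Lambda$ estimates, and set $s=1$ if none is accepted. Then (3) holds at all iterations, except with probability $0.01+T\Lambda e^{-\Lambda}\le0.02$. The total number of simulations is $O(T\Lambda^2)$, which is the stated bound.

**Step 3: Expected progress.** Condition on a state for which (3) holds, and define

$$f(w)=\tilde F(X_s(w))^k,\quad f_\star=(\tilde F^\star)^k,\quad\mathcal E=\mathbb Ef(v)-f_\star,\quad z=S^{-1}(\mu-\tilde x).$$

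Since $\mathbb E[D\mid v]=f(v)-\mathbb Ef$, Gaussian integration by parts gives

$$g:=\mathbb E\hat g=\mathbb E\nabla f(v),\qquad H:=\mathbb E\hat H=\mathbb E\nabla^2f(v)=\mathbb E[v\nabla f(v)^\top].$$

Put $Z=\kappa/(8\sqrt\Lambda)$. We claim that if $\|z\|\le Z$, then

$$\beta z^\top Hz-\eta\,g\cdot z-\tfrac54\eta\operatorname{tr}H\le-\frac{\eta\mathcal E}{160}+\eta Me^{-\Lambda/2}.\tag{8}$$

*Two nonnegative functions.* Let $V=\{f\le2^{-k}\}$. The function $f$ is convex on $V$ and has convex sublevel sets. Thus, for $u\in V$ and every $w$,

$$(w-u)\cdot\nabla f(w)\ge(f(w)-f(u))\,\mathbf 1_V(w).\tag{9}$$

We apply this with $u=-z$ and $u=0$.

First, $X_s(-z)=s\tilde x$ and $\tilde F(s\tilde x)\le0.26$, so $-z\in V$. Put $\omega_1=f(-z)-f_\star$. If $s=1$, then $\omega_1=0$. If $s<1$, then $f_\star\le f(-z)\le\theta/200$, and (3) gives $\mathcal E\ge2\theta$. In both cases $\omega_1\le\mathcal E/160$.

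Second, put $\ell=(2/5)^k$. By (3) and Markov's inequality, the convex set $\{f\le\ell\}$ has Gaussian measure at least $3/4$. It therefore contains $0$. Put $\omega_2=f(0)-f_\star$, and define

$$\psi_1(w)=(w+z)\cdot\nabla f(w)+\omega_1,\qquad\psi_2(w)=w\cdot\nabla f(w)+\omega_2.$$

By (9), both are at least $(f-f_\star)\mathbf 1_V\ge0$. Both are at most $M$ by (7), because $X_s(-z)$ and $X_s(0)$ lie in the unit ball. Their Gaussian means are

$$\bar\psi_1=g\cdot z+\operatorname{tr}H+\omega_1,\qquad\bar\psi_2=\operatorname{tr}H+\omega_2.$$

On $V\cap(-V)$, which has measure at least $1/2$, convexity gives $f(0)\le(f(w)+f(-w))/2$. Integrating yields

$$\omega_2\le2\,\mathbb E[(f-f_\star)\mathbf 1_V]\le2\bar\psi_1.\tag{10}$$

*The region where convexity fails.* Let $L$ be a sublevel set of $f$ at a level at least $\ell$. It is closed and convex with measure at least $3/4$. It therefore contains the centered ball of radius $a_0=\Phi^{-1}(3/4)$, and $(1+h)L\supset L+B(0,ha_0)$ for $h>0$.

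The Gaussian isoperimetric inequality [17] states that $\gamma(L+B(0,t))\ge\Phi(\Phi^{-1}(\gamma(L))+t)$. The normal hazard rate is at least $4\varphi(a_0)$ beyond $a_0$, and $4a_0\varphi(a_0)>1/2$. Hence

$$1-\gamma((1+h)L)\le e^{-h/2}(1-\gamma(L)).$$

Integrating over the levels gives

$$\mathbb E\big(f(v/(1+h))-\ell\big)_+\le e^{-h/2}\,\mathbb E(f(v)-\ell)_+.$$

The left integrand vanishes when $f(v)\le\ell$. Differentiating at $h=0$, by dominated convergence, we obtain

$$\bar\psi_2\ge\mathbb E[\,v\cdot\nabla f(v)\,\mathbf 1_{f>\ell}]\ge\tfrac12\mathbb E(f-\ell)_+\ge\tfrac1{10}\mathbb E[f\mathbf 1_{V^c}].$$

The last step uses $f-\ell\ge f/5$ outside $V$. Consequently,

$$\mathcal E\le\bar\psi_1+10\bar\psi_2.\tag{11}$$

*The curvature term.* The functions $z\cdot\nabla f$ and $\psi_1-\psi_2$ differ by a constant, so $z^\top Hz=\mathbb E[(v\cdot z)(\psi_1-\psi_2)]$. Splitting at $|v\cdot z|=\sqrt\Lambda\|z\|$ gives

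$$z^\top Hz\le\|z\|\big(\sqrt\Lambda(\bar\psi_1+\bar\psi_2)+Me^{-\Lambda/2}\big).$$

Since $\beta\|z\|\sqrt\Lambda\le\eta/8$, the left side of (8) is at most

$$\tfrac\eta8(\bar\psi_1+\bar\psi_2)-\eta(\bar\psi_1-\omega_1)-\tfrac\eta4(\bar\psi_2-\omega_2)+\eta Me^{-\Lambda/2}.$$

By (10), this is at most $-\frac\eta8(\bar\psi_1+\bar\psi_2)+\eta\omega_1+\eta Me^{-\Lambda/2}$. Now (11) and $\omega_1\le\mathcal E/160$ prove (8).

**Step 4: Second moments.** Let $\pi=\mathbb P(D\ne0)+e^{-\Lambda}$. If $s=1$, apply (5) to the dithered problem. The triangle inequality for $\Delta$ and Jensen's inequality give

$$\mathbb P(D\neq0)\le12\sqrt{2q\mathcal E}+2\mathcal E.$$

If $s<1$, then $\mathbb P(D\ne0)\le2\mathbb Ef\le3\mathcal E$. Since $q=\delta/\varepsilon$, in both cases

$$\pi\le C(\mathcal E+\delta)/\sqrt\varepsilon.\tag{12}$$

Put $W=\exp(2\beta(\|v\|^2+1))$. As $\|\hat H\|_{\rm op}\le\|v\|^2+1$, Taylor's theorem applied to the eigenvalues gives, for every vector $y$,

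$$\begin{aligned}\|e^{\beta\hat H}y\|^2&\le\|y\|^2+2\beta y^\top\hat Hy+2\beta^2W\|\hat Hy\|^2,\\ \|(e^{\beta\hat H}-I)y\|^2&\le\beta^2W\|\hat Hy\|^2.\end{aligned}\tag{13}$$

For a nonnegative random variable $U$, Hölder's inequality and $\pi\ge e^{-\Lambda}$ give $\mathbb E[U\mathbf 1_{D\ne0}]\le3\pi\|U\|_{L^\Lambda}$. The $L^{3\Lambda}$ norms of $W$, $\|v\|^2$ and $(v\cdot y)^2$ are at most $C$, $Cn\Lambda$ and $C\Lambda\|y\|^2$. Since $\|\hat Hy\|^2\le2D^2((v\cdot y)^2\|v\|^2+\|y\|^2)$, it follows that

$$\mathbb E\|\hat g\|^2\le Cn\Lambda\pi,\qquad\mathbb E[W\|\hat Hy\|^2]\le Cn\Lambda^2\pi\|y\|^2.\tag{14}$$

**Step 5: The potential.** Let $A_t=S_t^{-1}$ and $J_t=\|A_t\|_F^2+2\beta M(T-t)$. Define

$$\Psi_t=\tfrac12\|z_t\|^2+\tfrac54\kappa\Big(\tfrac n2\log J_t-\log\det A_t\Big).$$

The bracket is nonnegative because $0<\det A_t\le\|A_t\|_F^n$. Also $\Psi_0\le\kappa n\Lambda$.

The updates read $A_{t+1}=e^{\beta\hat H}A_t$ and $z_{t+1}=e^{\beta\hat H}z_t-\eta\hat g$. Condition on a state satisfying (3) and $\|z_t\|\le Z$. By (13) and (14),

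$$\tfrac12\mathbb E\|z_{t+1}\|^2\le\tfrac12\|z_t\|^2+\beta z_t^\top Hz_t-\eta\,g\cdot z_t+C\pi(\eta^2n\Lambda+\beta^2Z^2n\Lambda^2).$$

The determinant satisfies $\mathbb E\log\det A_{t+1}=\log\det A_t+\beta\operatorname{tr}H$.

By the chain rule and (7),

$$\operatorname{tr}(A_t^\top HA_t)=s^2\,\mathbb E\operatorname{tr}\nabla^2(\tilde F^k)(X_s(v))\le M.$$

Applying (13) and (14) to the columns of $A_t$ therefore gives $\mathbb EJ_{t+1}\le J_t(1+C\beta^2n\Lambda^2\pi)$. By Jensen's inequality,

$$\mathbb E\log J_{t+1}\le\log J_t+C\beta^2n\Lambda^2\pi.$$

The first-order contributions to $\Psi$ form the left side of (8). By (2) and (12), the remaining contributions total at most

$$C\pi\big(\eta^2n\Lambda+\beta^2Z^2n\Lambda^2+\kappa\beta^2n^2\Lambda^2\big)\le C\pi\eta^2n\Lambda\le Cc_1\eta(\mathcal E_t+\delta).$$

For small $c_1$, and with $Me^{-\Lambda/2}\le c_1\delta$, we conclude that

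$$\mathbb E\Psi_{t+1}\le\Psi_t-\frac{\eta\mathcal E_t}{200}+Cc_1\eta\delta.\tag{15}$$

Let $\tau$ be the first iteration at which (3) fails or $\|z_t\|>Z$, with $\tau=T$ if there is none. Both conditions are determined before that iteration draws its pair. Summing (15) up to $\tau$ gives

$$\mathbb E\Psi_\tau+\frac\eta{200}\,\mathbb E\sum_{t<\tau}\mathcal E_t\le C\kappa n\Lambda.\tag{16}$$

Hence $\mathbb P(\|z_\tau\|>Z)\le C\kappa n\Lambda/Z^2\le C/C_1\le0.01$. With Step 2, this gives $\mathbb P(\tau<T)\le0.03$.

Consider the candidate output from an iteration $t<\tau$. If $s_t=1$, its conditional expected excess over $F^\star$ is at most $\lambda+\mathcal E_t$. If $s_t<1$, that excess is at most $1\le\mathcal E_t/\theta$. By (16) and (2),

$$\mathbb E\big[(F(\hat x)-F^\star)\mathbf 1_{\tau=T}\big]\le\lambda+\frac1{\theta T}\mathbb E\sum_{t<\tau}\mathcal E_t\le\frac\delta{100}+Cc_1\delta\le\frac\delta{10}.$$

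Markov's inequality gives $\mathbb P(F(\hat x)>F^\star+\delta)\le0.13$. $\blacksquare$

### Proof of Theorem 2

The grid has at most $e^{n\Lambda}$ points. By convexity, $F\le F^\star+\delta/4$ on the ball of radius $\delta r$ about $(1-\delta)x^\star+\delta x_0$. This ball contains a grid point $y$.

Let $x$ be a grid point with excess $\mathcal E=F(x)-F^\star>\delta$. The variable $\chi(x,\xi)-\chi(y,\xi)$ has mean at least $3\mathcal E/4$. By (5), its second moment is

$$\Delta(x,y)\le12\sqrt{q\mathcal E}+2\mathcal E\le14\mathcal E/\sqrt\varepsilon.$$

By Bernstein's inequality, its sample mean is nonpositive with probability at most $\exp(-cN\delta\sqrt\varepsilon)$. A union bound over the grid completes the proof. $\blacksquare$

### Proof of Theorem 3

**Hiding the relevant process variables.** Each instance below depends on $j\le2n$ standard Gaussian variables. It suffices to rule out success probability $0.74$ when the algorithm sees the shortfalls but not these variables.

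To see this, realize the variables as $U\xi$, where $U$ is a uniformly random $j\times d_\xi$ matrix with orthonormal rows. Collect the $N$ process samples as the columns of $\Xi$. Write $\Xi=O(\Xi^\top\Xi)^{1/2}$, where $O$ has orthonormal columns.

Given $\Xi$, the matrix $UO$ is distributed as a $j\times N$ corner of a Haar orthogonal matrix. For fixed $j,N$, the matrix $\sqrt{d_\xi}\,UO$ converges in total variation to a standard Gaussian matrix as $d_\xi\to\infty$ [18]. Also $\Xi^\top\Xi/d_\xi\to I$ in probability.

For large $d_\xi$, the pair $(\Xi,U\Xi)$ is therefore within $0.01$ in total variation of an independent pair. An algorithm that uses the samples can then be run on artificial ones, losing at most $0.01$ in success probability.

We also use the function $t\mapsto-\log\Phi(-t)$. It is convex and maps a standard Gaussian to a standard exponential variable. Below, $E_i,E_i'$ are independent exponentials obtained in this way.

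**Part (a).** Let $p=q/(7n)$ and $0<w\le1/4$. For $b=\pm1$, define

$$h_b(t)=t-w|t-bw|+w^2.$$

This function is concave and increasing. It equals $(1+bw)t$ on $[-w,w]$, and it satisfies $t-w|t|\le h_b(t)\le(1+bw)t$ everywhere.

For a sign vector $(b_1,\dots,b_n)$, take the $2n$ shortfalls

$$a_i-x_i\quad\text{and}\quad E_i'+\log p+x_i,\qquad\text{where }a_i=\max\{h_{b_i}^{-1}(E_i+\log p),-2\}.$$

They are jointly convex because $h_b^{-1}$ is convex and increasing. On $[-1,1]^n$ the yield is

$$Y(x)=\prod_iy_{b_i}(x_i),\qquad y_b(t)=(1-pe^{-h_b(t)})(1-pe^t).$$

Thus $F\le np(e^{5/4}+e)\le q$ on the whole box, and Assumption 1 holds.

*A good design reveals most signs.* If $bt\le0$, then $h_b(t)\le t$, so $y_b(t)\le(1-p)^2$. At $t=bw/4$ we have $h_b(t)=t+w^2/4$, and

$$e^{-h_b(t)}+e^t=2e^{-w^2/8}\cosh(t+w^2/8)\le2e^{-w^2/12}.$$

Since $p\le1/28$, it follows that

$$y_b(bw/4)\ge1-2pe^{-w^2/12}+p^2e^{-w^2/4}\ge(1-p)^2+pw^2/7.$$

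Call coordinate $i$ wrong if $b_ix_i\le0$. A design with more than $n/10$ wrong coordinates has

$$Y(x)\le(1+pw^2/7)^{-n/10}\max Y\le\max Y-cqw^2.$$

Choose $w=C\sqrt\varepsilon$ so that such a design is not $\varepsilon$-optimal. The requirement $w\le1/4$ holds for small $\varepsilon_0$.

*The signs are hard to learn.* Reveal all $a_i$ and $E_i'$ for every sample. These determine all shortfalls at all designs, and only $a_i$ depends on $b_i$. Its law has an atom of mass at least $1/2$ at $-2$, and density $ph_b'e^{-h_b}$ on $(-2,\infty)$.

We have $|h_+-h_-|\le2w^2$. The derivatives differ only on $[-w,w]$, where they differ by $2w$. The squared Hellinger distance between the two laws is therefore at most

$$C(pw^3+pw^4+p^2w^4)\le Cpw^3.$$

If $N\le c/(pw^3)$, the data laws for sign vectors differing in one coordinate are within $1/10$ in total variation. Following Assouad's argument [19], average over uniform signs. Each coordinate of the output is then wrong with probability at least $0.45$.

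Success with probability $0.74$ would make the expected fraction of wrong coordinates at most $0.1+0.26<0.45$. Hence $N\ge cn/(q\varepsilon^{3/2})$.

**Part (b).** Let $p=q/2$ and $w=4\varepsilon\le1/4$. For $b=\pm1$, take the single shortfall

$$\max\{E_1+\log p-bwx_1,\,-1\}.$$

Then $F(x)=pe^{-bwx_1}\le q$. A design with $bx_1\le0$ has excess at least $p(1-e^{-w})>\varepsilon q$, so success determines $b$.

The observed shortfall exceeds $-1$ with probability $pe^{1-bwx_1}\le1/2$. Conditional on this event, its excess over $-1$ is standard exponential for either sign. A simulation with a fresh sample therefore has Kullback–Leibler divergence at most $Cpw^2$ between the two signs, at every design. The chain rule and Pinsker's inequality give $N\ge c/(q\varepsilon^2)$.

**Part (c).** Replace $x_1$ by $1$ in the shortfall of part (b). It no longer depends on the design, so reusing a sample adds no information. The two failure probabilities $pe^{\pm w}$ differ by more than $2\varepsilon q$, and the same divergence bound applies. $\blacksquare$
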